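# Allocation rules for bandits with multiple plays when the reward family is unknown

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In each round, $m$ of $N$ arms with i.i.d. rewards must be played. The reward densities come from one unknown one-parameter family. The player knows only that they have common support, are mildly smooth, have increasing means, and are log-concave in the parameter. We construct a rule whose regret is $O(\log t)$ whenever the $m$ best arms are not all identical. Suppose instead that they are identical, as they always are for $m=1$, that some arm is inferior, that rewards are unbounded above, and that the Kullback–Leibler numbers are finite. Then no rule that is uniformly good on this class has logarithmic regret.

The constant of our rule is explicit. It is optimal for two plays and three distinct arms, when rewards are unbounded in both directions and the Kullback–Leibler numbers are finite. For every $m<N$, not knowing the family can multiply the Anantharam–Varaiya–Walrand constant by an arbitrarily large factor. If log-concavity is replaced by a strictly monotone likelihood ratio in an unknown statistic, their constant is attained whenever the $m$ best arms are not all identical.

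## 1. Introduction

Consider $N$ independent arms, of which $m$ are played in each round, $1\le m<N$. Arm $j$ yields i.i.d. rewards with density $f(x,\theta_j)$, and the mean $\mu(\theta)$ increases strictly with $\theta$. Label the arms so that $\theta_1\ge\dots\ge\theta_N$. Anantharam, Varaiya and Walrand [1], extending Lai and Robbins [10], showed under continuity and denseness conditions that a uniformly good rule has regret at least

$$(1-o(1))\sum_{j:\,\theta_j<\theta_m}\frac{\mu(\theta_m)-\mu(\theta_j)}{I(\theta_j,\theta_m)}\,\log t, \tag{1.1}$$

where $I$ is the Kullback–Leibler number. They attained (1.1) when $\log f(x,\theta)$ is concave in $\theta$ and variances are finite. Their rule is built from the function $f$.

We ask how much of this survives if $f$ is unknown. The answer depends on the number of plays. The $m$ best arms can be sampled without loss, so they reveal $m$ members of the family. Under log-concavity, two distinct members restrict every better member enough to make logarithmic regret possible. A single member does not.

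The closest earlier work is that of Chan [5] and of Baudry, Kaufmann and Maillard [3]. For $m=1$ they attain (1.1) without knowing the family, provided it is an exponential family whose sufficient statistic is the reward itself. Here the likelihood ratios need not be monotone in the reward, and the arms need not be stochastically ordered.

For unrestricted unbounded rewards, logarithmic regret is impossible, although it can be approached arbitrarily closely [2, 4]. Ramdas [11] characterizes attainability of the bound of [4] when each arm ranges separately over a known class. Our assumption instead links the arms to one another. The idea that optimal actions supply free information in such a model is due to Graves and Lai [8] and their predecessors.

The assumptions are stated in §2 and lower bounds are proved in §3. The rule is constructed in §4–5. We require common support and a weak smoothness condition, which [1] does not. We require only first moments, and concavity only on the set of allowed parameters, which may be finite. In §6 we give lower bounds that use only families satisfying all the assumptions of [1, §2–5]. Markovian rewards are not considered.

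## 2. Setup

Let $\nu$ be Lebesgue measure plus counting measure on $\mathbb Z$. Densities are taken with respect to $\nu$, and $\|\cdot\|$ is the norm of $L^1(\nu)$. For densities $p,q$ write

$$p[A]=\int_A p\,d\nu,\qquad \mu(p)=\int xp\,d\nu,\qquad I(p,q)=\int p\log\frac pq\,d\nu\in[0,\infty].$$

For $k\ge1$, the *inner cells of level $k$* are the integer singletons and the sets $[i2^{-k},(i+1)2^{-k})\setminus\mathbb Z$ that lie in $[-2^k,2^k]$. The *outer cell* is $\{|x|>2^k\}$. There are at most $4^{k+1}$ cells. The histogram $\Pi_kP$ of a distribution $P$ equals $P(c)/\nu(c)$ on each inner cell $c$, and $0$ on the outer cell. Thus $\Pi_kP\le2^k$.

A density $p$ is *regular* if $\int|x|p\,d\nu<\infty$ and

$$\|p-\Pi_kp\|=O(2^{-\gamma k})\quad\text{for some }\gamma>0. \tag{2.1}$$

Neither $\gamma$ nor the implied constant is known to the player. Given a finite first moment, (2.1) holds for every distribution on $\mathbb Z$. It also holds for every Lebesgue density with $\int|p(x+h)-p(x)|dx=O(|h|^\gamma)$ for some $\gamma>0$, and hence for every density of bounded variation.

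Since $\Pi_k$ is an $L^1$ contraction, (2.1) is equivalent to approximability at that rate by step functions on the inner cells. Condition (2.1) is therefore preserved by sums, by maxima, and by restriction to half-lines with integer endpoints. It is preserved by weighted geometric means as well, by Hölder's inequality and

$$|a^{1-\alpha}b^\alpha-a'^{1-\alpha}b'^\alpha|\le|a-a'|^{1-\alpha}b^\alpha+a'^{1-\alpha}|b-b'|^\alpha .$$

A *family* is a collection of regular densities $f(\cdot,\theta)$, $\theta\in\Theta\subseteq\mathbb R$, whose means increase strictly with $\theta$. All its members are positive on one set $S$ and vanish off it. The sets $\Theta$ and $S$ depend on the family. We consider two classes of families.

- The class $\mathcal L$ consists of the families for which $\log f(x,\cdot)$ is concave on $\Theta$ for each $x\in S$. That is, whenever $\eta$, $\lambda$ and $\theta=(1-\alpha)\eta+\alpha\lambda$ lie in $\Theta$ and $0\le\alpha\le1$,
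$$f(x,\theta)\ge f(x,\eta)^{1-\alpha}f(x,\lambda)^\alpha. \tag{2.2}$$
- The class $\mathcal M$ consists of the families for which there is a real statistic $\tau$ on $S$ such that $f(\cdot,\lambda)/f(\cdot,\theta)$ is a strictly increasing function of $\tau$ whenever $\lambda>\theta$. The statistic is unknown to the player.

A family of the form $f_0(x)e^{\theta\tau(x)-\psi(\theta)}$ belongs to both classes, whatever $\tau$ is.

A *configuration* is a list $C=(f_1,\dots,f_N)$ of densities $f_j=f(\cdot,\theta_j)$ from one family. In the analysis we label the arms so that $\theta_1\ge\dots\ge\theta_N$, and put $\mu_j=\mu(f_j)$. Arm $j$ is *$m$-worst* if $\Delta_j=\mu_m-\mu_j>0$. A set of $m$ arms is *optimal* if its total mean is maximal. We call $C$ *tied* if $\theta_1=\theta_m$, and *untied* otherwise. For $m=1$ every configuration is tied.

Let $T_t(j)$ be the number of plays of arm $j$ in the first $t$ rounds. The regret is

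$$R_t(C)=t\sum_{i\le m}\mu_i-\sum_j\mu_j\mathbf ET_t(j)\ \ge\sum_{j\ m\text{-worst}}\Delta_j\mathbf ET_t(j). \tag{2.3}$$

A rule is *uniformly good* on a class if $R_t(C)=o(t^a)$ for every $a>0$ and every configuration from every family in the class.

For an untied configuration, let $g$ be the density of an arm with the smallest parameter exceeding $\theta_m$. Put $l_\alpha=f_m^{1-\alpha}g^\alpha$ on $S$, and $l_\alpha=0$ elsewhere. For an $m$-worst arm $j$ define

$$J_j=\inf\{I(f_j,q):\ q\text{ is a density and }q\ge l_\alpha\text{ for some }\alpha\in[0,1]\}. \tag{2.4}$$

This number will replace $I(f_j,f_m)$ for the class $\mathcal L$. To compute it, let

$$\hat q_\alpha=\max(l_\alpha,\ c_\alpha f_j),$$

where $c_\alpha\ge0$ is the least constant that makes $\hat q_\alpha$ a density. We have $c_0=c_1=0$. For $0<\alpha<1$ we have $\int l_\alpha\,d\nu<1$, so $c_\alpha>0$.

**Lemma 2.1 :** Let $C$ be an untied configuration from a family in $\mathcal L$, and let $j$ be $m$-worst.

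(a) $J_j=\inf_{0\le\alpha\le1}I(f_j,\hat q_\alpha)$.

(b) $0<J_j\le I(f_j,f_m)$.

(c) If $f_j$ and $f_m$ are fixed and $\|g-f_m\|\to0$, then $J_j\to I(f_j,f_m)$.

**Proof :** (a) For $\alpha\in\{0,1\}$ the only feasible density is $l_\alpha$. Otherwise put $M=1/c_\alpha$ and $\xi=f_j/\hat q_\alpha$ on $S$, with $\xi=0$ elsewhere. Then $\xi\le M$, with equality wherever $\hat q_\alpha>l_\alpha$. Hence

$$M-\int l_\alpha(M-\xi)\,d\nu=M-\int\hat q_\alpha(M-\xi)\,d\nu=1. \tag{2.5}$$

So every density $q\ge l_\alpha$ has $\int q\xi\,d\nu\le1$. Jensen's inequality gives $I(f_j,q)-I(f_j,\hat q_\alpha)\ge-\log\int q\xi\,d\nu\ge0$.

(b) The upper bound comes from $q=f_m$. Let $A=\{g>f_m\}$, so that $f_m[A]>0$. On $A$ we have $f_j<f_m$ by (2.2), while $q\ge f_m$ for every feasible $q$. Pinsker's inequality gives $J_j\ge2(f_m[A]-f_j[A])^2>0$.

(c) Every feasible $q$ is at least $\min(f_m,g)$, so $\|q-f_m\|\le\|g-f_m\|$. The claim follows from (b) and the lower semicontinuity of $I$. ∎

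## 3. Lower bounds for the regret

We use the change of measure of [1, 10] in the form given in [7].

**Lemma 3.1 :** Suppose a rule has regret $o(t^a)$ for all $a>0$ at both $C=(f_j)$ and $C'=(q_j)$. Suppose that every $I(f_j,q_j)$ is finite and that no set of arms is optimal for both configurations. Then

$$\liminf_{t\to\infty}\frac1{\log t}\sum_jI(f_j,q_j)\,\mathbf E_CT_t(j)\ge1 .$$

**Proof :** By the chain rule, the sum is the Kullback–Leibler number between the two laws of the first $t$ rounds. Choose one of these rounds uniformly at random. Let $x_t$ and $y_t$ be the probabilities, under $C$ and $C'$ respectively, that the set played in that round is optimal for $C$. Then $x_t\to1$, and $y_t=o(t^{a-1})$ for all $a>0$. By data processing, the sum is at least $x_t\log(1/y_t)-\log2$. ∎

**Theorem 3.1 :** Let $C$ be tied, with at least one $m$-worst arm and with rewards unbounded above. Then $R_t(C)/\log t\to\infty$ in each of the following cases.

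(a) The family is in $\mathcal L$, every $I(f_j,f_1)$ is finite, and the rule is uniformly good on $\mathcal L$.

(b) The family is in $\mathcal M$, all $m$-worst arms have the same density, and the rule is uniformly good on $\mathcal M$.

**Proof :** As in [2], we move a little mass far to the right. To stay in the class we do this to all the inferior arms at once, which reverses the order of the family. Fix $0<\varepsilon<1$. For a large integer $z$, let $B=(z,\infty)$ and $h=f_11_B/f_1[B]$.

(a) Put $s_j=\theta_1-\theta_j$ and

$$q_j=e^{-\varepsilon s_j}f_j1_{B^c}+w_jh,\qquad w_j=1-e^{-\varepsilon s_j}f_j[B^c].$$

These are regular densities, positive exactly on $S$, and $q_j=f_j$ when $s_j=0$. We claim that for large $z$ they form a family in $\mathcal L$ when $q_j$ is given the parameter $s_j$.

On $B^c$, concavity is inherited from the original family. On $B$, we need $\log w_j$ to be concave in $s_j$. As $z\to\infty$ we have $w_j\to1-e^{-\varepsilon s_j}$. The function $1-e^{-\varepsilon s}$ vanishes at $0$ and is strictly log-concave for $s>0$. So each of the finitely many nontrivial inequalities (2.2) holds strictly in the limit, and hence holds for large $z$. Finally, $\mu(q_j)=w_j\mu(h)+O(1)$ with $\mu(h)\ge z$. Thus the means increase strictly with $s_j$ for large $z$, which proves the claim.

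For $s_j>0$,

$$I(f_j,q_j)=\varepsilon s_jf_j[B^c]+\int_Bf_j\log\frac{f_j}{f_1}\,d\nu+f_j[B]\log\frac{f_1[B]}{w_j}.$$

The second term tends to $0$ and the third is eventually negative. So $I(f_j,q_j)\le2\varepsilon s_N$ for large $z$.

Every optimal set for $C'=(q_j)$ contains an arm that is $m$-worst for $C$. By Lemma 3.1 and (2.3),

$$\liminf_{t\to\infty}\frac{R_t(C)}{\log t}\ge\frac{\min\{\Delta_j:\Delta_j>0\}}{2\varepsilon s_N}.$$

Now let $\varepsilon\to0$.

(b) Replace the density of every $m$-worst arm by $q=(1-\varepsilon)f_N+\varepsilon h$. For large $z$ we have $\mu(q)>\mu_1$, and $\{f_1,q\}$ is a family in $\mathcal M$ with $\tau=q/f_1$. Since $I(f_N,q)\le-\log(1-\varepsilon)$, we conclude as in (a). ∎

The next theorem covers, in particular, two plays among three distinct arms.

**Theorem 3.2 :** Let $C$ be an untied configuration from a family in $\mathcal L$, with rewards unbounded above and below. Suppose that $N$ is the only $m$-worst arm, that every other arm has density $f_m$ or $g$, and that $I(f_N,g)<\infty$. Then every rule that is uniformly good on $\mathcal L$ satisfies

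$$\liminf_{t\to\infty}\frac{R_t(C)}{\log t}\ge\frac{\Delta_N}{J_N}.$$

**Proof :** Fix $\alpha,\varepsilon\in(0,1)$ and let $\rho=1-\int l_\alpha\,d\nu>0$. Put

$$q=(1-\varepsilon)\hat q_\alpha+\varepsilon(l_\alpha+\rho h),$$

where $h$ is a mixture of $f_m$ conditioned on $(z,\infty)$ and $f_m$ conditioned on $(-\infty,-z)$. By choice of the integer $z$ and of the mixing weight, $h$ can be given any prescribed mean. Choose it so that $\mu_m<\mu(q)<\mu(g)$.

The density $q$ is regular, is positive exactly on $S$, and satisfies $q\ge l_\alpha$. Therefore $f_m,q,g$, with parameters $0,\alpha,1$, form a family in $\mathcal L$. Fewer than $m$ arms have density $g$, so replacing $f_N$ by $q$ puts arm $N$ in every optimal set. Moreover,

$$I(f_N,q)\le I(f_N,\hat q_\alpha)-\log(1-\varepsilon).$$

Apply Lemma 3.1 and let $\varepsilon\to0$. This gives the lower bound $\Delta_N/I(f_N,\hat q_\alpha)$ for each $\alpha\in(0,1)$.

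It remains to include the endpoints. By (2.2), $I(f_N,f_m)\le I(f_N,g)<\infty$. Also,

$$I(f_N,\hat q_\alpha)\le(1-\alpha)I(f_N,f_m)+\alpha I(f_N,g),$$

with equality at $\alpha=0$ and $\alpha=1$. So the infimum over $(0,1)$ equals the infimum over $[0,1]$, which is $J_N$. ∎

## 4. Construction of statistics

Fix a class $\mathcal C$, either $\mathcal L$ or $\mathcal M$. Call a triple of densities $(u,v,q)$ *admissible* if some family in $\mathcal C$ contains all three, and the parameters of $v$ and $q$ are at least that of $u$.

For a distribution $P$ let

$$I_k(P,q)=\sum_cP(c)\log\frac{P(c)}{q[c]},$$

where the sum is over all cells of level $k$. For functions $F$ and $G$, define $D_k(P;F,G)$ as the infimum of $I_k(P,q)$ over the admissible triples that satisfy

$$\|u-F\|\le2\cdot4^{-k},\qquad\|v-G\|\le2\cdot4^{-k},\qquad\|q-\Pi_kq\|\le1/k. \tag{4.1}$$

The infimum of the empty set is $\infty$.

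**Heuristics :** The functions $F$ and $G$ will estimate the densities of two leading arms, and $P$ will be the empirical distribution of another arm. Then $D_k$ is a likelihood ratio statistic in the sense of Hoeffding [9]. It tests the hypothesis that this arm is at least as good as the lower leader. The last condition in (4.1) stops $q$ from concentrating on the small set where the estimates are inaccurate.

For an untied configuration and an $m$-worst arm $j$, put

$$K_j=J_j\ \text{ if }\mathcal C=\mathcal L,\qquad K_j=I(f_j,f_m)\ \text{ if }\mathcal C=\mathcal M. \tag{4.2}$$

**Theorem 4.1 :** Let $C$ be an untied configuration from a family in $\mathcal C$, let $j$ be $m$-worst, and let $0<K<K_j$. There are $\eta>0$ and $k_0$ such that $D_k(P;F,G)\ge K$ whenever

$$k\ge k_0,\qquad\|F-f_m\|\le2\cdot4^{-k},\qquad\|G-g\|\le2\cdot4^{-k},\qquad\|\Pi_kP-f_j\|\le\eta .$$

**Proof :** Write $p=f_j$ and $f=f_m$. If the theorem fails, there are levels $k_n\to\infty$, distributions $P_n$, and admissible triples $(u_n,v_n,q_n)$ such that

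$$\|\Pi_{k_n}P_n-p\|\to0,\qquad\|u_n-f\|,\ \|v_n-g\|\le4^{1-k_n},$$

$$\|q_n-\Pi_{k_n}q_n\|\le1/k_n,\qquad I_{k_n}(P_n,q_n)<K.$$

Passing to a subsequence, we may assume that $u_n\to f$ and $v_n\to g$ almost everywhere. Since $f\ne g$, we may also assume $u_n\ne v_n$, so that $v_n$ has the strictly larger parameter.

Let $S_\delta$ be the set on which both $f$ and $g$ lie in $[\delta,1/\delta]$. Then $\nu(S_\delta)\le1/\delta$, and $S_\delta\uparrow S$ as $\delta\downarrow0$. Steps A and B below apply to both classes. Steps C and D derive the contradiction $K\ge K_j$ for $\mathcal L$ and $\mathcal M$ respectively.

**Step A :** Let $\xi\ge0$ be bounded and measurable. We show that

$$\text{if }\ \limsup_n\int_{S_\delta}q_n\xi\,d\nu\le1\ \text{ for every }\delta>0,\ \text{ then }\ K\ge\int p\log\xi\,d\nu. \tag{4.3}$$

Put $\zeta=\kappa+\xi1_{S_\delta}$ with $\kappa>0$. Let $\zeta_c$ be the $\nu$-average of $\zeta$ on an inner cell $c$ of level $k_n$, and let $\zeta_c=1$ on the outer cell. The inequality $\log y\le y-1$, followed by Jensen's inequality on each inner cell, gives

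$$\begin{aligned}I_{k_n}(P_n,q_n)&\ge\sum_cP_n(c)\log\zeta_c+1-\sum_cq_n[c]\zeta_c\\&\ge\int(\Pi_{k_n}P_n)\log\zeta\,d\nu+1-\int q_n\zeta\,d\nu-\frac{1+\sup\zeta}{k_n}.\end{aligned}$$

Letting $n\to\infty$ yields $K\ge\int p\log(\kappa+\xi1_{S_\delta})\,d\nu-\kappa$. Let $\delta\to0$ and then $\kappa\to0$ to obtain (4.3).

**Step B :** Let $E_n$ be the set on which $|u_n-f|>1/k_n$ or $|v_n-g|>1/k_n$. By Markov's inequality, $\nu(E_n)\le8k_n4^{-k_n}$. Since $\Pi_{k_n}q_n\le2^{k_n}$,

$$q_n[E_n]\le1/k_n+8k_n2^{-k_n}\to0. \tag{4.4}$$

On $S_\delta\setminus E_n$, the ratios $u_n/f$ and $v_n/g$ tend to $1$ uniformly.

**Step C :** Let $\mathcal C=\mathcal L$. If the parameter of $q_n$ lies between those of $u_n$ and $v_n$, then (2.2) gives

$$q_n\ge u_n^{1-\alpha_n}v_n^{\alpha_n}\quad\text{with }\alpha_n\in[0,1]. \tag{4.5}$$

Otherwise it exceeds both. Then (2.2) gives, on the support of the triple,

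$$q_n\le v_n(v_n/u_n)^{s_n}\quad\text{with }s_n>0. \tag{4.6}$$

After passing to a further subsequence, there are three cases.

1. *Inequality (4.5) holds and $\alpha_n\to\alpha$.* For $0\le\xi\le M$, Fatou's lemma gives
$$\limsup_n\int q_n\xi\,d\nu\le M-\int l_\alpha(M-\xi)\,d\nu .$$
If $0<\alpha<1$, take $\xi=p/\hat q_\alpha$ and $M=1/c_\alpha$. The right side is then $1$ by (2.5). If $\alpha\in\{0,1\}$, take $\xi=\min(p/l_\alpha,M)$, for which the right side is at most $1$, and let $M\to\infty$. In both cases (4.3) gives $K\ge I(p,\hat q_\alpha)\ge J_j$.

2. *Inequality (4.6) holds and $s_n\to s<\infty$.* Put $w=g(g/f)^s$ and $\xi=\min(p/w,M)$ on $S$. By Step B, $q_n\le(1+o(1))w$ uniformly on $S_\delta\setminus E_n$. Together with (4.4), this shows that (4.3) applies to $\xi$. In the true family, (2.2) gives $g/f\le(f/p)^\beta$ for some $\beta>0$. Hence
$$p/w\ge(p/f)^{1+\beta(1+s)}.$$
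Letting $M\to\infty$ in (4.3), we get $K\ge(1+\beta(1+s))I(p,f)\ge J_j$.

3. *Inequality (4.6) holds and $s_n\to\infty$.* Since $f\ne g$ and the support is common, there is $\rho<1$ such that $H=\{x\in S:g\le\rho f\}$ has $p[H]>0$. On $(H\cap S_\delta)\setminus E_n$, the densities $q_n$ tend to $0$ uniformly. Thus $q_n[H\cap S_\delta]\to0$, and (4.3) applies to $\xi=1+M1_H$. It gives $K\ge p[H]\log(1+M)$ for every $M$, which is impossible.

**Step D :** Let $\mathcal C=\mathcal M$. Let $\phi$ be a continuous nonincreasing function on $(0,\infty)$ that is bounded and bounded away from $0$. In the family containing the $n$th triple, $q_n/u_n$ is a nondecreasing function of that family's statistic, and $\phi(v_n/u_n)$ is a nonincreasing function of it. Their covariance under $u_n$ is therefore at most $0$. Thus

$$\int q_n\phi(v_n/u_n)\,d\nu\le\int u_n\phi(v_n/u_n)\,d\nu\longrightarrow\int f\phi(g/f)\,d\nu .$$

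By Step B and the continuity of $\phi$,

$$\limsup_n\int_{S_\delta}q_n\phi(g/f)\,d\nu\le\int f\phi(g/f)\,d\nu .$$

So (4.3), applied to a multiple of $\phi(g/f)$, gives

$$K\ge\int p\log\phi(g/f)\,d\nu-\log\int f\phi(g/f)\,d\nu. \tag{4.7}$$

A bounded monotone function is a pointwise limit of continuous monotone functions with the same bounds. To see this, interpolate linearly on finite sets that exhaust the rationals and the discontinuity points. By bounded convergence, (4.7) therefore holds without the continuity of $\phi$.

In the true family, $g/f$ is strictly increasing in $\tau$ and $p/f$ is decreasing in $\tau$. Hence $p/f$ is a nonincreasing function of $g/f$, and we may choose $\phi$ so that $\phi(g/f)=\kappa+\min(p/f,M)$. Letting $\kappa\to0$ and then $M\to\infty$ gives $K\ge I(p,f)$. ∎

We shall also use two standard facts. Let $P_a$ be the empirical distribution of $a$ independent samples from $p$, and suppose that level $k$ has $d$ cells. Then

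$$\Pr\{aI_k(P_a,p)\ge x\}\le(a+1)^de^{-x}, \tag{4.8}$$

$$\Pr\{\|\Pi_kP_a-\Pi_kp\|\ge x\}\le2^de^{-ax^2/2}. \tag{4.9}$$

The first is the method of types [6, Chapter 11]. The second is Hoeffding's inequality with a union bound over sets of cells.

## 5. An allocation rule for an unknown family

Choose nondecreasing integers $b_r\to\infty$ with $1\le b_r\le r$, and put $n_r=rb_r$. Let $k_r$ be the largest $k\ge1$ such that $4^{k^2+1}\le\sqrt{b_r}$, or $1$ if there is none. Put

$$h_r=r\log2+(4^{k_r+1}+2)\log(r^2+1).$$

Then $k_r\to\infty$, the sequence $h_r$ is increasing, and $h_r\sim r\log2$.

Let $P_{ja}$ be the empirical distribution of the first $a$ rewards of arm $j$. Put $F_r(j)=\Pi_{k_r^2}P_{jn_r}$. Let $\hat\mu_r(j)$ be the average of the first $n_r$ rewards of arm $j$, each clipped to $[-k_r,k_r]$.

The rule runs in stages and maintains a set of $m$ *leaders*. The initial set $L_0$ is arbitrary, and ties between estimates are broken in a fixed order. Stage $r\ge1$ is as follows.

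1. Play $L_{r-1}$ for $n_r$ rounds. Let $\ell$ be the leader with the smallest value of $\hat\mu_r$.

2. Consider each arm $j\notin L_{r-1}$ in turn. Call $j$ *cleared* in this stage if
$$a\,D_{k_r}\big(P_{ja};F_r(\ell),F_r(i)\big)\ge h_r$$
for some leader $i$ and some $1\le a\le n_r$ such that $j$ has been played at least $a$ times. While $j$ is not cleared and has been played fewer than $n_r$ times, play it together with the leaders other than $\ell$.

3. Among the arms played at least $n_r$ times, let $L_r$ consist of the $m$ with the largest values of $\hat\mu_r$. Play $L_r$ for $2^r$ rounds.

Play counts include all earlier stages. The statistic in step 2 depends only on finitely many cell counts, so it is measurable. Displacing only the lowest leader is taken from [1]. Clipped means of polylogarithmically many samples are used in a similar way in [11].

**Theorem 5.1 :** Let $\mathcal C$ be $\mathcal L$ or $\mathcal M$, and use the corresponding rule. For every configuration $C$ from a family in $\mathcal C$,

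$$R_t(C)=O\big(b_{\lceil\log_2t\rceil}\log t\big). \tag{5.1}$$

In particular, the rule is uniformly good on $\mathcal C$. If $C$ is untied then, with $K_j$ as in (4.2),

$$\limsup_{t\to\infty}\frac{R_t(C)}{\log t}\le\sum_{j\ m\text{-worst}}\frac{\Delta_j}{K_j}<\infty. \tag{5.2}$$

**Proof :** We may suppose that the means are not all equal. Regard each arm's whole reward sequence as drawn in advance, so that all the statistics are defined. Step A bounds the probability of inaccurate estimates. Step B shows that accurate estimates produce optimal leaders. Step C counts the remaining plays of inferior arms.

**Step A :** Let $\varepsilon$ be half the smallest positive difference between two means. Let $A_r$ be the event that, for every arm $j$,

$$|\hat\mu_r(j)-\mu_j|<\varepsilon,\qquad\|F_r(j)-f_j\|\le2\cdot4^{-k_r},\qquad\max_{1\le a\le n_r}aI_{k_r}(P_{ja},f_j)<h_r .$$

We claim that

$$\Pr(A_r^c)=O(2^{-r}r^{-2}). \tag{5.3}$$

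For large $r$, clipping changes each mean by less than $\varepsilon/2$. By Hoeffding's inequality, the first condition then fails for a given arm with probability at most $2\exp(-rb_r\varepsilon^2/(8k_r^2))$. This is $O(e^{-r})$, because $b_r/k_r^2\to\infty$.

For large $r$, (2.1) gives $\|f_j-\Pi_{k_r^2}f_j\|\le4^{-k_r}$. Moreover, both $16^{k_r}$ and the number of cells of level $k_r^2$ are at most $\sqrt{b_r}$. By (4.9), the second condition fails with probability at most $2^{\sqrt{b_r}}e^{-r\sqrt{b_r}/2}=O(e^{-r})$.

By (4.8) and $n_r\le r^2$, the third condition fails with probability at most

$$r^2(r^2+1)^{4^{k_r+1}}e^{-h_r}\le2^{-r}r^{-2}.$$

This proves (5.3).

**Step B :** Choose $r_0$ so that $\|f_j-\Pi_{k_r}f_j\|\le1/k_r$ for all $j$ and all $r\ge r_0$. We show that for $r\ge r_0$ the set $L_r$ is optimal on $A_r$, whatever $L_{r-1}$ is.

On $A_r$, arm $\ell$ has the smallest true mean in $L_{r-1}$. Let $j$ be a nonleader with $\theta_j\ge\theta_\ell$. For every leader $i$, the triple $(f_\ell,f_i,f_j)$ is admissible and satisfies (4.1). Therefore, for all $a\le n_r$,

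$$aD_{k_r}\big(P_{ja};F_r(\ell),F_r(i)\big)\le aI_{k_r}(P_{ja},f_j)<h_r .$$

So $j$ is not cleared, and it has been played at least $n_r$ times by the end of step 2.

Thus every arm with parameter at least $\theta_\ell$ takes part in step 3. There are at least $m$ such arms, so they contain an optimal set. On $A_r$ the estimates preserve all strict inequalities between means. Hence $L_r$ is optimal.

**Step C :** Call stage $r$ *good* if $r>r_0$ and $A_{r-1}\cap A_r$ occurs. Stage $r$ lasts $O(2^r)$ rounds. By (5.3), all the stages that are not good together contribute $O(1)$ to the regret.

In a good stage, $L_{r-1}$ and $L_r$ are optimal and $f_\ell=f_m$. The only loss in such a stage is $\Delta_j$ for each play of an $m$-worst arm $j$ in step 2.

By time $t\ge2$, at most $s=\lceil\log_2t\rceil$ stages have begun. In these stages step 2 never plays an arm that has already been played $n_s$ times. This proves (5.1).

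Now let $C$ be untied and let $j$ be $m$-worst. Fix $0<K<K_j$, take $\eta$ and $k_0$ from Theorem 4.1, and put $n=\lceil h_s/K\rceil$. Then $n\sim K^{-1}\log t$.

Suppose that a good stage $r\le s$ plays arm $j$ after it has already been played $n$ times. Then $n<n_r\le r^2$, so $r>\sqrt n$. Consequently, for large $t$,

$$k_r\ge k_0,\qquad\|f_j-\Pi_{k_r}f_j\|\le\eta/2,\qquad4^{k_r+1}\le\sqrt s .$$

Since $L_{r-1}$ is optimal, some leader $i$ has density $g$. Since $j$ is not cleared,

$$D_{k_r}\big(P_{jn};F_r(\ell),F_r(i)\big)<h_r/n\le K .$$

Theorem 4.1 now forces $\|\Pi_{k_r}P_{jn}-f_j\|>\eta$. By (4.9), this event has probability at most $2^{\sqrt s}e^{-n\eta^2/8}$.

There are at most $s$ stages, and each plays $j$ at most $s^2$ times in step 2. The expected number of plays of $j$ in good stages up to time $t$ is therefore at most

$$n+s^32^{\sqrt s}e^{-n\eta^2/8}=n+o(1).$$

Letting $K\uparrow K_j$ and summing over $j$ proves (5.2). The sum is finite, by Lemma 2.1(b) for $\mathcal L$ and because $f_j\ne f_m$ for $\mathcal M$. ∎

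**Corollary :**

(a) Consider a configuration from a family in $\mathcal L$ that has an $m$-worst arm, rewards unbounded above, and finite Kullback–Leibler numbers. Some rule that is uniformly good on $\mathcal L$ has logarithmic regret there if and only if the configuration is untied. One rule serves for all untied configurations.

(b) Under the hypotheses of Theorem 3.2, the rule for $\mathcal L$ has $R_t(C)\sim(\Delta_N/J_N)\log t$. No rule that is uniformly good on $\mathcal L$ has a smaller constant.

(c) At every untied configuration from a family in $\mathcal M$, the rule for $\mathcal M$ has $\limsup R_t(C)/\log t$ at most the sum in (1.1). If the family satisfies conditions (2.2)–(2.4) of [1], then by Theorem 3.1 of [1] no uniformly good rule has a smaller constant, even if it knows the family.

Since $b_r$ may grow arbitrarily slowly, (5.1) also shows that Theorem 3.1 above cannot be strengthened to any fixed rate faster than $\log t$.

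**Example :** Take two plays and three normal arms with unit variance and means $d$, $0$ and $-\Delta$, where $\Delta>0$. If the family is known, the optimal constant is $2/\Delta$. If it is known only to lie in $\mathcal L$, the optimal constant for $d>0$ is $\Delta/J_3$.

Taking $q=l_{1/2}+(1-e^{-d^2/8})f_3$ in (2.4) gives $J_3\le-\log(1-e^{-d^2/8})$. So for fixed $d$ the constant grows at least linearly in $\Delta$. For fixed $\Delta$ it tends to $2/\Delta$ as $d\downarrow0$, by Lemma 2.1(c). At $d=0$ it is infinite, by Theorem 3.1.

**Remark :** We have not determined the best constant for $\mathcal L$ at every untied configuration, and we make no claim that $D_k$ can be computed efficiently.

## 6. Parameters on the whole line : Lower bounds

The alternatives used in §3 have finite parameter sets. Let $\mathcal L_0$ consist of the families in $\mathcal L$ that have $\Theta=\mathbb R$, finite variances, a continuous mean, and finite continuous Kullback–Leibler numbers. These satisfy every assumption of [1, §2–5]. We show that within $\mathcal L_0$ ties can still rule out logarithmic regret, and (1.1) can still be out of reach for any number of plays.

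In both constructions the reward is $X=2U+V$, where $U\in\mathbb Z$ and $V\in\{0,1\}$ are independent. Thus $X$ determines $(U,V)$. Write $\sigma(y)=e^y/(1+e^y)$.

**Theorem 6.1 :** There is an exponential family in $\mathcal L_0$ with the following property. At each of its tied configurations that has an $m$-worst arm, every rule that is uniformly good on $\mathcal L_0$ has $R_t/\log t\to\infty$.

**Proof :** Let $U$ have the fixed law $\pi(u)=2^{-|u|}/3$, and let $\Pr\{V=1\}=\sigma(\theta)$. Fix a tied configuration and $0<\varepsilon<1$. For $0<p<1$ define

$$H_p(s)=\begin{cases}1-(1-p)e^{-\varepsilon s},&s\ge0,\\ p\,e^{\varepsilon(1-p)s/p},&s\le0.\end{cases}$$

This function is increasing and continuously differentiable. Both $\log H_p$ and $\log(1-H_p)$ are concave on each half-line, and hence on $\mathbb R$.

Take an integer $z\ge e^{|\theta_1|}/\varepsilon$, and put $p=\pi(z)$ and $p'=p/(1-p)$. Define a second family, with parameter $s\in\mathbb R$, as follows.

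- With probability $H_p(s)$, let $U=z$.
- Otherwise, with conditional probability $H_{p'}(-s)$, let $U=-z$.
- Otherwise, draw $U$ from $\pi$ conditioned on $U\ne\pm z$.
- Independently, let $\Pr\{V=1\}=\sigma(\theta_1-s)$.

Each probability is a product of positive log-concave functions of $s$. Further,

$$\mathbf E_sU=z\big[H_p(s)-(1-H_p(s))H_{p'}(-s)\big],$$

and its derivative is at least $z\varepsilon(1-2p)e^{-\varepsilon|s|}$. Since $p\le1/6$ and $\sigma'(\theta_1-s)\le e^{|\theta_1|-|s|}$, the mean of $X$ increases strictly with $s$. The likelihood ratios take finitely many values, each continuous in the parameters. So this family is in $\mathcal L_0$.

At $s=0$ the law of $U$ is $\pi$. For $s\ge0$, the logarithm of $\pi(u)/\Pr_s\{U=u\}$ is at most $\varepsilon s$ for $u\ne-z$, and at most $\varepsilon s+\varepsilon s/p'$ for $u=-z$. Since $p\le p'$, its expectation under $\pi$ is at most $2\varepsilon s$.

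Give arm $j$ the parameter $s_j=\theta_1-\theta_j$ in the second family, and call its density $q_j$. The law of $V$ is unchanged, so $I(f_j,q_j)\le2\varepsilon s_j$. The order of the arms is reversed. The proof now ends as that of Theorem 3.1(a). ∎

**Theorem 6.2 :** Let $1\le m<N$ and $A>0$. There is a configuration with $N$ distinct parameters, from an exponential family in $\mathcal L_0$, at which every rule that is uniformly good on $\mathcal L_0$ satisfies

$$\liminf_{t\to\infty}\frac{R_t}{\log t}\ge A\sum_{j>m}\frac{\Delta_j}{I(f_j,f_m)}.$$

**Proof :** Let $M$ be large and put $K=M^{3/4}$. Let $U$ be Poisson with mean $Me^\theta$, and let $\Pr\{V=1\}=\sigma(y(\theta))$. Fix a smooth function $\beta$ that vanishes outside $(-1,1)$ and satisfies $\beta(\theta)=\theta$ for $|\theta|\le1/2$. Consider the two choices

$$y_0(\theta)=K\theta,\qquad y_1(\theta)=K\theta-2K\beta(\theta).$$

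The first gives an exponential family with statistic $U+KV$. For either choice,

$$\frac{\partial^2}{\partial\theta^2}\log f(x,\theta)\le-Me^\theta+|y''(\theta)|,\qquad\mu'(\theta)=2Me^\theta+\sigma'(y(\theta))\,y'(\theta).$$

Outside $[-1,1]$ we have $y''=0$ and $y'=K$. Inside, both derivatives are $O(K)=o(M)$. So for large $M$ both families are in $\mathcal L_0$. They agree at every integer $\theta$.

In the first family take $\theta_j=m-j$ for $j\ne m+1$, and $\theta_{m+1}=-\delta$ with $0<\delta<1/2$. Form a configuration from the second family by giving arm $m+1$ the parameter $+\delta$ and leaving the other arms unchanged. Call the new density of this arm $q$. The arm now belongs to the optimal set.

Since $y_1(\delta)=y_0(-\delta)$, only the law of $U$ has changed. As $\delta\to0$,

$$I(f_{m+1},q)=M\big(e^\delta-e^{-\delta}-2\delta e^{-\delta}\big)\sim2M\delta^2,\qquad I(f_{m+1},f_m)\sim\Big(M+\frac{K^2}4\Big)\frac{\delta^2}2 .$$

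By Lemma 3.1, $\liminf R_t/\log t\ge\Delta_{m+1}/I(f_{m+1},q)$. In the sum in the theorem, the term $j=m+1$ is of order $1/\delta$, and the other terms do not depend on $\delta$. The ratio of our lower bound to that sum therefore tends to

$$\frac{M+K^2/4}{4M}>\frac{\sqrt M}{16}.$$

Choose $M$ large and then $\delta$ small. ∎

For $m\ge2$, the configuration in Theorem 6.2 is untied and comes from a family in $\mathcal M$. Hence no single rule can be uniformly good on $\mathcal L_0$ and also attain (1.1) at all untied configurations from $\mathcal M$.
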